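# Online Learning of Choices from the Order of Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

In online assortment optimization, delayed feedback is usually treated as a cost, and regret guarantees rest on a parametric model such as the Multinomial Logit (MNL). We show that delays can take the place of the parametric model. Customers have independent utilities with arbitrary unknown continuous distributions. Among customers shown the same assortment, those who like their choice more respond sooner. The map from utility to delay is unknown and may change arbitrarily with the assortment, so no utility is observed and delays cannot be compared across assortments. For $N$ products, a fixed capacity $K\ge2$ and mean delay $D$, we obtain $\tilde O(N\sqrt T+D)$ regret and a matching lower bound. The leading term improves to $\tilde O(\sqrt{NT})$ when the no-purchase option dominates each product. Both results depend on seeing *when* customers decline. If no-purchases are silent, the minimax regret at polynomially long horizons is $\Theta(N^{K/2}\sqrt T)$, the rate for treating all assortments as unrelated arms.

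## 1 Introduction

A seller who can display $K$ of $N$ products has about $N^K$ assortments to choose from. She can learn quickly only if data from one assortment predict demand in others. The MNL model provides this transfer through a strong assumption: all utilities have the same Gumbel shape.

Customers also take time to decide. Bekci [2024] added delays to the MNL bandit and obtained $\tilde O(\sqrt{NT})$ regret. In that work delays are independent of choices, and the seller can track a customer's eventual decision not to buy. It closes by asking what happens when a no-purchase cannot be told apart from a purchase that has yet to arrive.

We study what a seller can learn from the delays themselves. We keep the independence of utilities across options, which holds for MNL, independent probit, exponomial and heteroscedastic extreme value models, and drop every assumption on their shape. A customer's delay is a decreasing function of the utility of her choice. A long or confusing menu may slow everyone down, so each assortment has its own unknown function, which we call its *clock*. The only usable timing information is then the order of the delays within one assortment. MNL with choice-independent delays is a special case.

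This weak information is enough, provided that no-purchases have a place in the order. For fixed $K\ge 2$, and up to logarithms and the additive cost of delay, we establish the following minimax rates.

| No-purchase decisions | Arbitrary independent utilities | Dominant no-purchase option |
|---|---|---|
| Tracked | $N\sqrt T$ | $\sqrt{NT}$ |
| Silent (delays below one round) | $N^{K/2}\sqrt T$ | $N^{K/2}\sqrt T$ |

The table concerns the capacity constraint, with $N\ge4K$ and $T$ at least a polynomial in $N$. Dominance is the nonparametric form of the usual MNL assumption $v_i\le v_0$.

**Contributions.** Our main result is an algorithm, RACE, with regret $\tilde O(N\sqrt{KT}+KD)$ for every family of feasible assortments, all independent continuous utilities and all clocks. It needs no smoothness and no knowledge of $D$. Under dominance its regret is $\tilde O(K\sqrt{NT}+KD)$. We prove that the factor $N$ is necessary in general. We then answer the question about silent no-purchases for this class: they raise the dependence on $N$ to $N^{K/2}$, even under dominance.

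**Organization.** Section 2 discusses related work and Section 3 gives the model. Section 4 describes RACE, and Section 5 states its regret bound and the lower bounds. Section 6 treats silent no-purchases, and Section 7 concludes. Complete proofs are in the appendices.

## 2 Related Work

Joulani et al. [2013] gave a general treatment of delayed feedback, and Vernade et al. [2017] studied conversions whose absence is never reported. Elimination methods pay an additive delay cost with no polynomial dependence on the number of arms [Lancewicki et al., 2021] or on the dimension [Schlisselberg et al., 2026]. Our delay term has the same origin.

For the MNL bandit, Agrawal et al. [2019] proved $\tilde O(\sqrt{NT})$ regret and Chen and Wang [2018] proved the matching lower bound. Bekci [2024] is our starting point. Saha and Gopalan [2020] identify the best item in other random utility models. Lower bounds of order $N^{K/2}\sqrt T$ are known with adversarial or correlated parameters [Han et al., 2021, Cesa-Bianchi and Papini, 2026]. Like them, we hide a single good assortment, but our customers are i.i.d. with independent utilities.

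The reading of a random utility model as a race between competing risks is due to Marley and Colonius [1992]. With a common clock, independent risks are identified from the winner and the winning time [Berman, 1963], and their hazards can be estimated [Aalen, 1978]. The closest bandit work assumes that the winning *value* is observed and maximizes its mean [Wang et al., 2024, Chen et al., 2025]. Here that value is hidden, and revenue is not monotone in the assortment.

Response times also help in binary comparisons, both for identification [Alós-Ferrer et al., 2021] and for learning under diffusion models [Li et al., 2024, Sawarni et al., 2025]. We know of no earlier regret bound with nonparametric utilities and assortment-dependent clocks.

Our algorithm repeatedly samples unresolved assortments and removes those whose value can be inferred. This scheme and its exchangeability argument come from Clarkson [1995] and Kane et al. [2017]. The certificate that makes inference possible from response orders is new, as are the lower-bound constructions.

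## 3 Problem Setup

There are $N$ products with known revenues $r_j\in[0,1]$, and a no-purchase option $0$ with $r_0=0$. At each time $t=1,\dots,T$ the seller offers an assortment $S_t$ from a known family $\mathcal S$ of nonempty sets of size at most $K\le N$. The *capacitated family* consists of all such sets. Write $S^+=S\cup\{0\}$.

**Choices.** Customers are i.i.d. Each has independent real utilities $U_0,\dots,U_N$ with unknown atomless laws, and chooses the option $a_t\in S_t^+$ of highest utility. Equivalently, she chooses the smallest *latent time* $Z_j=e^{-U_j}$. We call that minimum her *winning time*.

**Delays.** Her delay is
$$d_t=\varphi_{S_t}\Big(\min_{j\in S_t^+}Z_j\Big).$$
Each clock $\varphi_S:(0,\infty)\to[0,\infty)$ is an unknown nondecreasing function for which the delay has an atomless law. No relation between different clocks is assumed. At time $t+d_t$ the seller learns that customer $t$ chose $a_t$. Until Section 6 this includes the case $a_t=0$. Let
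$$D=\max_{S\in\mathcal S}\mathbb E[\min(d_t,T)\mid S_t=S].$$

Let $R(S)$ be the expected revenue of $S$ and let $S^*$ maximize it. The regret of a policy $\pi$ is
$$\mathrm{Reg}(T,\pi)=\mathbb E\sum_{t=1}^T\big(R(S^*)-R(S_t)\big).$$

**Hazards and profiles.** Define
$$\Lambda_j(z)=-\ln\mathbb P(Z_j>z),\qquad H_S(z)=\sum_{j\in S^+}\Lambda_j(z).$$
These functions rise continuously from $0$ to $\infty$. Let $z_\ell(S)$ be the largest $z$ with $H_S(z)=\ell$. The winning time exceeds $z_\ell(S)$ with probability $e^{-\ell}$.

The *profile* of $S$ is the curve $f^S(h)=(\Lambda_j(z))_{j\in S^+}$, where $z$ is any solution of $H_S(z)=h$. By monotonicity it is well defined and satisfies $\|f^S(h)-f^S(h')\|_1=|h-h'|$. Independence, a change of variable and integration by parts give
$$\mathbb P(a_t=j\mid S_t=S)=\int e^{-H_S}\,d\Lambda_j=\int_0^\infty e^{-h}f^S_j(h)\,dh.\tag{1}$$

The no-purchase option is *dominant* if $|\Lambda_j(z)-\Lambda_j(z')|\le|\Lambda_0(z)-\Lambda_0(z')|$ for every product $j$ and all $z,z'$ at which $\Lambda_0$ is finite.

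**The MNL case.** MNL corresponds to $\Lambda_j(z)=v_jz$, and dominance then means $v_j\le v_0$. The winning time is independent of the winner, so suitable clocks produce any atomless delay law, independent of the choice. This is the non-thresholded setting of Bekci [2024], except that delays are continuous and there is no separate instantaneous rejection.

## 4 Rank-Based Assortment Certification and Elimination (RACE) Algorithm

By (1), it suffices to estimate profiles. RACE measures the profiles of a few assortments and uses them to certify the profiles of the others. Put $L=\ln(14NT^4)$.

**Readings.** A *block* consists of $n$ consecutive customers who are offered the same assortment $S$. Sort them by delay, which almost surely also sorts them by winning time. Let $a_{(1)},\dots,a_{(n)}$ be their choices in this order. The *reading* of rank $i\in\{0,\dots,n-1\}$ is the Nelson–Aalen vector together with a radius:
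$$\hat\Lambda_j(i)=\sum_{l=1}^{i}\frac{\mathbb I(a_{(l)}=j)}{n-l+1}\quad(j\in S^+),\qquad \gamma(i)=3\sqrt{\frac{L}{n-i}}.$$

**Lemma 4.1** *Consider a block of size $n\le T$, and let $C(z)$ count its winning times that are at most $z$. With probability at least $1-T^{-2}$, both of the following hold.*

1. *For all $j\in S^+$ and all $z$ with $C(z)<n$,*
$$\Big|\sqrt{\hat\Lambda_j(C(z))}-\sqrt{\Lambda_j(z)}\Big|\le\gamma(C(z)).$$
2. *For all integers $\ell\ge1$ with $ne^{-\ell}\ge8L$,*
$$\tfrac12ne^{-\ell}\le n-C(z_\ell(S))\le2ne^{-\ell}.$$

We call such a block *accurate*. The proof is in Appendix A. Each reading of an accurate block is close to the true hazards at some latent time, although the seller does not know which time.

**Parameters.** The algorithm uses a set $\mathcal E$ of pairs of options, called *links*, and a constant $\kappa$.

- In general, $\mathcal E$ contains all pairs from $\{0,\dots,N\}$, and $\kappa=1$.
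- If dominance is known to hold, $\mathcal E$ contains only the $N$ pairs $\{0,j\}$, and $\kappa=4K$.

Let $\sigma=\lceil\log_2K\rceil$. In phase $k$ set
$$\varepsilon=2^{-k},\qquad\eta=\frac{\varepsilon}{16},\qquad J=\Big\lceil\ln\frac1\eta\Big\rceil,\qquad n_0=\Big\lceil\frac{800\kappa(\sigma+1)L}{\eta^2}\Big\rceil,$$
and for $s=0,\dots,\sigma$ set
$$n_s=2^sn_0,\qquad m_s=\big\lfloor2^{1-s}(\sigma+1)|\mathcal E|J\big\rfloor.$$

In a block of size $n$ we use only the ranks up to $i^*=\lfloor n(1-e^{-J}/2)\rfloor$. The block is *ripe* once $i^*$ of its customers have reported delays no larger than the time elapsed since its last customer arrived. The $i^*$ smallest delays, and hence all these readings, are then known.

**Certificates.** Fix $S$ and a point $x\in[0,\infty)^{S^+}$. For a link $e\subseteq S^+$ define
$$\rho_e(x)=\min\Big\{\gamma+\max_{j\in e}\Big|\sqrt{x_j}-\sqrt{\hat\Lambda_j}\Big|\Big\}.$$
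The minimum runs over the readings $(\hat\Lambda,\gamma)$ of blocks whose assortment $S'$ satisfies $e\subseteq S'^+$, and is $\infty$ if there is none. Let $\rho_j(x)$ be the largest $\rho_e(x)$ over the links with $j\in e\subseteq S^+$. The point $x$ is *certified* if
$$\kappa\sum_{j\in S^+}\rho_j(x)^2\le\eta^2e^{\|x\|_1}.\tag{2}$$

The assortment $S$ is certified if for every $h$ in the grid $\{0,\eta,2\eta,\dots,J\}$ there is a certified point $x(h)$ with $\|x(h)\|_1=h$. Writing $\bar h$ for the largest grid point not exceeding $h$, we then set
$$\hat R(S)=\sum_{j\in S}r_j\int_0^\infty e^{-h}x_j(\bar h)\,dh.$$

**Lemma 4.2** *If the blocks used are accurate and $S$ is certified, then $|\hat R(S)-R(S)|\le\varepsilon$.*

*Sketch of the proof.* For each option $j$, the latent times at which $\Lambda_j$ is close to $x_j$ form an interval. A reading for the link $\{j,j'\}$ shows that the intervals of $j$ and $j'$ meet. By Helly's theorem on the line, all the intervals share a point. So $x$ is close to the true profile, even though its coordinates were checked on unrelated clocks. Details are in Appendix B. $\square$

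**Algorithm 1 (RACE)**

Set $\mathcal A_1=\mathcal S$. For phases $k=1,2,\dots$, until round $T$:

1. Set $\mathcal U=\mathcal A_k$.
2. While $\mathcal U\neq\emptyset$, run an *epoch*:
   - For each $s=0,\dots,\sigma$, draw $m_s$ assortments independently and uniformly from $\mathcal U$. Offer each to a block of $n_s$ customers.
   - Offer any member of $\mathcal A_k$ until all these blocks are ripe.
   - For each $S\in\mathcal U$ certified by these blocks, record $\hat R(S)$ and remove $S$ from $\mathcal U$.
3. Set $\mathcal A_{k+1}=\{S\in\mathcal A_k:\hat R(S)\ge\max_{S'\in\mathcal A_k}\hat R(S')-2\varepsilon\}$.

**Computational complexity.** To look for a certified point, one can try every assignment of readings to the $O(K^2)$ links in $S^+$. Each assignment gives a system of polynomial inequalities whose size depends only on $K$. For fixed $K$, the number of real arithmetic operations is therefore polynomial in $N$ and $T$. The exponent grows with $K$, so our guarantee is mainly a statistical one.

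## 5 Regret Analysis

**Theorem 5.1** *Let $B=\lceil\log_2(|\mathcal S|T^2)\rceil$. There is a universal constant $C_0$ such that*
$$\mathrm{Reg}(T,\pi^{RACE})\le C_0L(\sigma+1)^{3/2}\sqrt{\kappa|\mathcal E|BT}+C_0LB(D+1).$$
*In particular, the regret is $\tilde O(N\sqrt{KT}+KD)$ for all independent atomless utilities and all clocks. It is $\tilde O(K\sqrt{NT}+KD)$ when the no-purchase option is known to be dominant.*

*Sketch of the proof.* A block informs us about a link only up to the latent time by which most of its customers have decided. To certify $S$, each of its links must appear in a sampled assortment that lasts at least as long as $S$. The seller cannot tell which assortments last longer, and random sampling makes this unnecessary. Among exchangeable draws, at most one is strictly the longest for a given link and survival level. Each epoch therefore certifies half of $\mathcal U$ in expectation, and a phase needs at most $B$ epochs with high probability. Waiting takes $O(D/\varepsilon+1)$ rounds per epoch, at a regret of $O(\varepsilon)$ per round. The full proof is in Appendix B. $\square$

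The next theorem shows that the quadratic number of links cannot be avoided.

**Theorem 5.2** *There is a universal constant $c>0$ for which the following hold.*

*(a) For $N\ge4$ there is a family of assortments of size at most two such that, for all $T\ge1$ and $D_0\ge1$, every policy has regret at least $c\min\{T,N\sqrt T+D_0\}$ on some instance with delays at most $D_0$.*

*(b) For the capacitated family with $2\le K\le N/2$ and $T\ge32K^3N^6$, every policy has regret at least $cN\sqrt{T/K}$ on some instance with delays at most one.*

The proof is in Appendix C.

**Remark 5.3** For $K\le N/4$, Chen and Wang [2018] prove an $\Omega(\min\{T,\sqrt{NT}\})$ lower bound for the capacitated MNL bandit with $v_j\le v_0$. Delays that are independent of the choice and the assortment carry no information, so their bound applies here. The rate $\sqrt{NT}$ under dominance is therefore optimal for fixed $K$, up to logarithms.

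## 6 Silent Setting: Untracked No-Purchases

Now suppose that a customer who chooses $0$ sends no signal. Purchases are still reported with their exact delays.

**Theorem 6.1** *Let $2\le K<N$ and $M=\binom NK$. There are a universal constant $c>0$ and a constant $C_K$ depending only on $K$ with the following property. If $T\ge C_KM^{2K(K+3)+3}$, every policy for the capacitated family in the silent setting satisfies*
$$\mathrm{Reg}(T,\pi)\ge c\sqrt{MT}$$
*on some instance with unit revenues, a dominant no-purchase option and delays below one.*

*Sketch of the proof.* We give each $K$-set its own interval of latent time. On that interval all product hazards are constant, and the set has a slightly larger total hazard than any other. We perturb the law of $Z_0$ there, so that the purchase probability rises for this set and is unchanged for all others. For the other sets, the perturbation only moves purchases within an interval where product shares are constant, and their clocks absorb it exactly. For the special set, the shares vary so slowly that detecting a gain of $\varepsilon$ still takes order $\varepsilon^{-2}$ customers. The full proof is in Appendix D. $\square$

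**Remark 6.2** When delays are below one, the seller knows each outcome before the next round. Running MOSS [Audibert and Bubeck, 2009] with one arm per assortment then gives regret $O(\sqrt{|\mathcal S|T})$. Since $|\mathcal S|\le2M$ for $K\le N/3$, Theorem 6.1 is tight up to a universal constant in that range.

**Remark 6.3** In these instances the seller can deduce *that* a customer declined. She lacks only the time of the decision. With that time, Theorem 5.1 gives $\tilde O(K\sqrt{NT})$ regret on the same instances. For fixed $K$ the required horizon is polynomial in $N$, so logarithmic factors do not account for the gap.

## 7 Conclusion

The order in which customers respond is enough to optimize assortments under any independent continuous random utility model, with $\sqrt T$ regret and polynomial dependence on $N$ and $K$. This fails if no-purchases are left out of the order.

Several questions remain. Our bounds for tracked no-purchases match only up to logarithms and powers of $K$. The lower bounds in Theorems 5.2(b) and 6.1 require long horizons. We also assume that delays are measured exactly and are monotone in the winning utility, so noisy or censored delays need further work, as does an implementation that is efficient for large $K$.

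## A Proof of Lemma 4.1

Let $C_j(z)$ count the customers who choose $j$ with winning time at most $z$, and let $Y(z)=n-C(z-)$. We use two standard facts about independent competing risks [Andersen et al., 1993]. The compensator of $C_j$ is $\int Y\,d\Lambda_j$. For bounded predictable $\xi$, the process
$$\exp\Big(\int_0^z\xi\,dC_j-\int_0^z(e^\xi-1)Y\,d\Lambda_j\Big)$$
is a nonnegative local martingale that starts at one.

Fix $j\in S^+$ and $y\in\{1,\dots,n\}$, and set
$$X(z)=\int_0^z\frac{\mathbb I(Y\ge y)}{Y}\,dC_j,\qquad\Gamma(z)=\int_0^z\mathbb I(Y\ge y)\,d\Lambda_j.$$
Take $\xi=\lambda y\,\mathbb I(Y\ge y)/Y$ with $\lambda=\pm1/q$ and $q\in\{1,\dots,n+2\}$. Since $|\xi|\le1$,
$$(e^\xi-1)Y\le(\xi+\xi^2)Y\le(\lambda+\lambda^2)y\,\mathbb I(Y\ge y).$$
Apply Ville's inequality and a union bound. Except with probability $2(K+1)n(n+2)e^{-L}$, for all $j,y,q$ and $z$,
$$|X-\Gamma|\le\Gamma/q+qL/y.$$

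The choice $q=2$ gives $y\Gamma\le2yX+4L\le2n+4L$. Hence $q=\max\{1,\lceil\sqrt{y\Gamma/L}\rceil\}$ is at most $n+2$. With this $q$ and $u=\sqrt{L/y}$, we get $|X-\Gamma|\le2u\sqrt\Gamma+u^2$. Thus $X\le(\sqrt\Gamma+u)^2$ and $(\sqrt\Gamma-u)^2\le X+2u^2$, which imply
$$|\sqrt X-\sqrt\Gamma|\le3u.$$
Given $z$ with $C(z)<n$, take $y=n-C(z)$. Then $Y\ge y$ on $[0,z]$, so $X(z)=\hat\Lambda_j(C(z))$ and $\Gamma(z)=\Lambda_j(z)$. This proves part 1.

For part 2, $n-C(z_\ell(S))$ is binomial with mean $ne^{-\ell}\ge8L$. By the Chernoff bounds, each of the at most $n$ levels fails with probability at most $2e^{-L}$. The total failure probability is at most $14Nn^2e^{-L}\le T^{-2}$. $\square$

## B Proof of Theorem 5.1

**Proof of Lemma 4.2.** Let $x$ be a certified point. Put $h=\|x\|_1$, $\rho_j=\rho_j(x)$ and $\varrho^2=\kappa\sum_j\rho_j^2$. Every rank equals $C(z)$ for some $z$. By accuracy, each link $e\subseteq S^+$ therefore has a latent time $z_e$ with
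$$\big|\sqrt{\Lambda_j(z_e)}-\sqrt{x_j}\big|\le\rho_e(x)\quad\text{for both }j\in e.\tag{3}$$
We claim that some $z$ satisfies
$$\sum_{j\in S^+}|\Lambda_j(z)-x_j|\le2\varrho\sqrt h+\varrho^2.\tag{4}$$

*General case.* The sets $I_j=\{z:|\sqrt{\Lambda_j(z)}-\sqrt{x_j}|\le\rho_j\}$ are intervals, because $\Lambda_j$ is monotone. By (3), any two of them meet. A finite family of pairwise intersecting intervals has a common point $z$. At that point $|\Lambda_j(z)-x_j|\le2\rho_j\sqrt{x_j}+\rho_j^2$ for every $j$. The Cauchy–Schwarz inequality gives (4).

*Dominant case.* Choose $z$ with $\Lambda_0(z)=x_0$. The only link containing a product $j$ is $e=\{0,j\}$, so $\rho_j=\rho_e(x)$. Dominance and (3) give
$$|\Lambda_j(z)-x_j|\le|x_0-\Lambda_0(z_e)|+|\Lambda_j(z_e)-x_j|\le4\rho_j\sqrt h+2\rho_j^2.$$
Sum over the at most $K$ products. The Cauchy–Schwarz inequality with $\kappa=4K$ gives (4).

In both cases, put $h'=H_S(z)$. Then (4) bounds $\|f^S(h')-x\|_1$, and so also bounds $|h-h'|=\|f^S(h)-f^S(h')\|_1$. Combining this with (2),
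$$\|x-f^S(h)\|_1\le4\eta\sqrt h\,e^{h/2}+2\eta^2e^h.$$

Now let $h\ge0$ be arbitrary. Since $h-\bar h\le\eta+(h-J)_+$,
$$\|x(\bar h)-f^S(h)\|_1\le4\eta\sqrt h\,e^{h/2}+2\eta^2e^{\min(h,J)}+\eta+(h-J)_+.$$
Integrate against $e^{-h}$ and use (1). As $\eta\le1/32$,
$$|\hat R(S)-R(S)|\le4\sqrt{2\pi}\,\eta+2\eta^2(J+1)+\eta+e^{-J}\le13\eta\le\varepsilon.\qquad\square$$

We next show that most assortments get certified. Fix an epoch and $S\in\mathcal U$. Consider a link $e\subseteq S^+$ and a level $\ell\in\{1,\dots,J\}$. Call $(e,\ell)$ *exposed at size $s$* if none of the $m_s$ assortments $S'$ drawn for that size satisfies
$$e\subseteq S'^+\quad\text{and}\quad z_\ell(S')\ge z_\ell(S).$$
Let $X_s(S)$ be the number of pairs $(e,\ell)$ exposed at size $s$. Call $S$ *covered* if $X_s(S)<2^s$ for all $s=0,\dots,\sigma$. This notion involves the true model and is used only in the analysis.

**Lemma B.1** *Conditionally on everything before the epoch, the expected number of uncovered members of $\mathcal U$ is at most $|\mathcal U|/2$.*

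*Proof.* Draw $S$ uniformly from $\mathcal U$, independently of the epoch. Then $S$ and the $m_s$ draws of size $s$ are exchangeable. Fix $(e,\ell)$. At most one of these $m_s+1$ draws both contains $e$ and has strictly larger $z_\ell$ than every other draw containing $e$. Hence
$$\mathbb E X_s(S)\le\frac{|\mathcal E|J}{m_s+1}\le\frac{2^s}{2(\sigma+1)}.$$
Markov's inequality and a union bound over $s$ finish the proof. $\square$

**Lemma B.2** *If the blocks of the epoch are accurate, every covered assortment is certified.*

*Proof.* Let $S$ be covered and $h\in[0,J]$. We show that $x=f^S(h)$ is certified. Choose $z$ with $H_S(z)=h$, and let $\ell=\max\{1,\lceil h\rceil\}$. Then $z\le z_\ell(S)$ and $\ell\le\min\{J,h+1\}$.

For a link $e\subseteq S^+$, let $s(e)$ be the largest size at which $(e,\ell)$ is not exposed. It exists because $X_0(S)=0$. Take a block that witnesses this, with assortment $S'$ and $n=2^{s(e)}n_0$ customers.

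We have $z\le z_\ell(S')$ and $ne^{-\ell}\ge8L$. Part 2 of Lemma 4.1 shows that the rank $i=C(z)$ satisfies $n-i\ge ne^{-\ell}/2$. In particular $i\le i^*$, so this reading is available. Part 1 gives
$$\rho_e(x)^2\le4\gamma(i)^2\le\frac{72Le^{\ell}}{2^{s(e)}n_0}.$$

Let $s(j)$ be the smallest $s(e)$ over the links with $j\in e\subseteq S^+$. If $s<\sigma$, every link with $s(e)=s$ is exposed at size $s+1$. There are fewer than $2^{s+1}$ such links, so at most $2^{s+2}$ options have $s(j)=s$. The same bound holds for $s=\sigma$, because $K+1\le2^{\sigma+2}$. Therefore $\sum_j2^{-s(j)}\le4(\sigma+1)$, and
$$\kappa\sum_{j\in S^+}\rho_j(x)^2\le\frac{288\,\kappa(\sigma+1)L\,e^{h+1}}{n_0}\le\eta^2e^h.\qquad\square$$

**Proof of Theorem 5.1.**

*The good event.* At most $T$ blocks start by round $T$, and a block of size greater than $T$ is never used. The customers of a block are independent of the past. By Lemma 4.1, all blocks completed by round $T$ are accurate with probability at least $1-1/T$.

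Fix a phase. Let $V_q$ be the size of $\mathcal U$ after its $q$-th epoch, provided that this epoch exists, ends by round $T$, and all blocks of the phase so far are accurate. Otherwise let $V_q=0$. Lemmas B.1 and B.2 give $\mathbb EV_q\le2^{-q}|\mathcal S|$ by induction. Hence $\mathbb P(V_B\ge1)\le T^{-2}$.

So with probability at least $1-2/T$, all completed blocks are accurate and no phase starts more than $B$ epochs. The complementary event contributes at most $2$ to the regret. We work on the good event from now on.

*Elimination.* By Lemma 4.2, $S^*$ is never eliminated, and every member of $\mathcal A_{k+1}$ is within $4\cdot2^{-k}$ of optimal. Every round of phase $k$ thus has regret at most $8\varepsilon$. This is also true for $k=1$. A completed phase $k$ takes at least $4^k$ rounds, so only $O(L)$ phases start, and $J=O(L)$ in each.

*Waiting.* Consider an accurate block with assortment $S$, and let $w=\varphi_S(z_{J+2}(S))$. Since $e^{J+2}\le21/\eta$, we have $ne^{-J-2}\ge8L$. By part 2 of Lemma 4.1, at least $n(1-2e^{-J-2})\ge i^*$ of its delays are at most $w$. The block is therefore ripe $w$ time units after its last arrival.

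A delay under $S$ is at least $w$ with probability at least $e^{-J-2}$. Hence $\min(w,T)\le e^{J+2}D\le21D/\eta$. Each epoch thus waits at most $21D/\eta+1$ rounds within the horizon, which costs $O(D+1)$. The total cost of waiting is $O(LB(D+1))$.

*Blocks.* The blocks of one epoch take
$$\sum_sm_sn_s\le2(\sigma+1)^2|\mathcal E|Jn_0$$
rounds. The blocks of phase $k$ therefore take at most $4^kG$ rounds, where $G=O(\kappa|\mathcal E|B(\sigma+1)^3L^2)$. Their total regret is at most
$$\sum_{k\ge1}8\min\{2^{-k}T,\;2^kG\}=O(\sqrt{GT}).$$
This proves the bound. The two special cases follow from $|\mathcal S|\le(N+1)^K$. $\square$

## C Proof of Theorem 5.2

In lower bounds we may reveal each customer's eventual report immediately, since this only helps the seller. We use the following standard argument.

**Lemma C.1** *Consider a null instance and at least two alternatives $\theta\in\Theta$, with distinct assortments $S_\theta$. Suppose that under $\theta$, every assortment other than $S_\theta$ is at least $\varepsilon$ from optimal. Let $\mathrm{kl}_\theta(S)$ be the KL divergence from the null to $\theta$ for one customer's report under $S$. Let $T_S$ count the offers of $S$. If*
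$$\frac1{|\Theta|}\sum_\theta\sum_S\mathbb E_0[T_S]\,\mathrm{kl}_\theta(S)\le\frac18,\tag{5}$$
*then the regret is at least $\varepsilon T/4$ under some alternative.*

*Proof.* By the chain rule, the inner sum is the divergence $\mathrm{KL}_\theta$ between the two laws of the history. Pinsker's inequality gives $\mathbb E_\theta T_{S_\theta}\le\mathbb E_0T_{S_\theta}+T\sqrt{\mathrm{KL}_\theta/2}$. By Jensen's inequality, the average of the right side over $\theta$ is at most $T/2+T/4$. $\square$

Both constructions divide latent time into consecutive unit *slots*, and each $Z_j$ is uniform within whichever slot it falls in. Given a partition of latent time into intervals, a clock can send the winning times in each interval to the uniform law on a prescribed interval of delays, in the same order. To do so, apply the conditional distribution function on each interval. We bound divergences by $\mathrm{KL}(P\|Q)\le\sum(P-Q)^2/Q$.

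**Proof of part (a).** Let $q=\lfloor N/2\rfloor$. There are $q$ products of type A with revenue $1$, and $q$ products of type B with revenue $1/2$. A feasible assortment consists of at most one product of each type.

Under the null, a type A product falls in slots $1$, $5$ and $7$ with probabilities $1/4$, $1/4$ and $1/2$. Type B products fall in slot $2$, and option $0$ falls in slot $6$.

The alternative $(i,b)$ has a parameter $\xi\le1/4$. It moves the type B product $b$ to slot $4$. It also moves mass $\xi$ of the type A product $i$ from slot $5$ to slot $3$.

In every instance and assortment, the winning times of type A precede all other winning times. Choose clocks that make the delay uniform on $(0,1/2)$ for a type A purchase, and uniform on $(1/2,1)$ otherwise. The delay then adds no information to the choice.

Every singleton earns $1/2$, and its report has the same law in all instances. In a pair, the type A product wins with probability $1/4$ and the revenue is $5/8$. The one exception is $\{i,b\}$ under the alternative $(i,b)$. There the probability is $1/4+\xi$, the revenue is $5/8+\xi/2$, and the divergence is at most $16\xi^2/3$.

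Take $\xi=\frac18\min\{1,q/\sqrt T\}$. The left side of (5) is at most $16\xi^2T/(3q^2)\le1/12$. Lemma C.1 gives regret at least $\min\{T,q\sqrt T\}/64$.

For the delay term, take $\xi=1/4$ and replace each delay $d$ by $D_0(1+d)/2$, reported at its actual time. No report arrives in the first $\min\{T,\lceil D_0/2\rceil\}$ rounds. Averaged over the $q^2\ge4$ alternatives, each of these rounds has regret at least $3/32$. The larger of the two bounds proves (a). $\square$

**Proof of part (b).** Let $q=\lfloor(N-K+2)/2\rfloor$, so that $q\ge2$ and $N/4\le q\le N/2$. Let $\alpha=1/(8K)$. Order the slots as
$$F,\ A_0,\ B_1,\ A_1,\ \dots,\ B_q,\ A_q,\ O,\ W.$$
Option $0$ falls in $O$, and all mass not specified below lies in $W$. The null instance has the following products.

- There are $K-2$ *fillers* of revenue $1$. Each falls in $F$ with probability $1/K$.
- There are $q$ products of type A and revenue $1$. Each has mass $\alpha$ in $A_0$ and mass $\alpha/q$ in each of $A_1,\dots,A_q$. Its mass before $B_b$ is $\alpha_b=\alpha(1+(b-1)/q)$.
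- There are $q$ products of type B. The $b$-th always falls in $B_b$ and has revenue $r_b=1-1/(2(1-\alpha_b))$.
- A leftover product, if any, lies entirely in $W$.

Suppose $S$ has $K-2-g$ fillers and $a$ products of type A. Put $\ell_0=\frac12(1-1/K)^{K-2}\ge1/(2e)$. Direct calculation gives
$$\frac{1-R(S)}{\ell_0}=\begin{cases}(1-1/K)^{-g}(1-\alpha_b)^{a-1}&\text{if $b$ is the earliest type B product in $S$,}\\[2pt]2(1-1/K)^{-g}(1-2\alpha)^a&\text{if $S$ has no type B product.}\end{cases}$$

Call $S$ a *candidate* if it consists of all the fillers and one product of each type. Candidates have ratio $1$. Every other assortment has ratio at least $1+\alpha$:

- With a type B product and $a=0$, the ratio is at least $1/(1-\alpha)$.
- With a type B product and $a\ge1$, the capacity forces $g\ge\max\{1,a-1\}$. The ratio is at least $(1-2\alpha)/(1-1/K)$.
- With no type B product, we have $a\le g+2$. The ratio is at least $2(1-2\alpha)^2$.

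Under the null, every non-candidate thus has gap at least $\alpha\ell_0\ge1/(44K)$.

Set $\xi=\frac q8\sqrt{\alpha/T}$. The condition on $T$ gives $\xi\le\min\{\alpha/(2q),1/(44K)\}$. The alternative $(i,b)$ moves mass $\xi$ of the type A product $i$ from $A_b$ to $A_{b-1}$.

The candidate containing $i$ and $b$ gains at least $\xi/(2e)$, and the other candidates are unaffected. The revenue of a non-candidate changes by at most $\xi$, so it does not exceed the null optimum. The gap condition of Lemma C.1 therefore holds with $\varepsilon=\xi/(2e)$.

For a candidate, let the clock send filler wins, type A wins and type B wins to the uniform laws on the three thirds of $(0,1)$. Its divergence under $(i,b)$ is zero unless it contains both $i$ and $b$, and is then at most $2\xi^2/\alpha$.

For a non-candidate, use the clock $z/(1+z)$ in all instances. Its divergence is zero unless it contains $i$. By data processing, it is then at most the divergence between the two laws of $Z_i$, which is at most $3q\xi^2/\alpha$.

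If the regret under the null is at least $N\sqrt{T/K}$, we are done. Otherwise the expected number of non-candidate offers under the null is at most $44N\sqrt{KT}$. Each contains at most $K$ of the $q$ type A products. The left side of (5) is then at most
$$\frac{2\xi^2T}{\alpha q^2}+\frac Kq\cdot\frac{3q\xi^2}{\alpha}\cdot44N\sqrt{KT}\;\le\;\frac1{32}+\frac{33}{64}\cdot\frac{K^{3/2}N^3}{\sqrt T}\;\le\;\frac18.$$
Lemma C.1 gives regret at least $\xi T/(8e)\ge cN\sqrt{T/K}$. $\square$

## D Proof of Theorem 6.1

All revenues equal one, so $R(S)$ is the purchase probability. Constants in $O(\cdot)$ are universal.

**The null instance.** List the $K$-sets as $S^1,\dots,S^M$. Fix a smooth function $g$ that vanishes outside $(0,1)$, with $|g'|\le1$ everywhere and $g'=1$ on $[0.4,0.6]$. For each product $j$ let
$$\Lambda_j(z)=\frac1{2K}\Big(z+\frac1{2M^2}\sum_{k:\,j\in S^k}g(Mz-k+1)\Big).$$
The terms of the sum have disjoint supports. The hazard rate $\lambda_j=\Lambda_j'$ is therefore constant on $[1,\infty)$ and satisfies
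$$\frac1{4K}\le\lambda_j\le\frac3{4K},\qquad|(\ln\lambda_j)'|\le\|g''\|_\infty.\tag{6}$$
Let $Z_0$ have density $p_0(z)=\frac12e^{z/2}$ on $[0,1]$ and hazard rate $1$ afterwards. Then $\mathbb P(Z_0>1)=2-\sqrt e>1/3$.

Write $A_S=\sum_{j\in S}\Lambda_j$. If $|S|=K$, the no-purchase probability is
$$\int_0^\infty p_0e^{-A_S}dz=\frac1{2M}\sum_{k=1}^M\int_0^1\exp\Big(-\frac{|S\cap S^k|\,g(x)}{4KM^2}\Big)dx+\int_1^\infty p_0(z)e^{-z/2}dz.$$
By symmetry this does not depend on $S$. All $K$-sets thus have the same purchase probability $p$, and smaller sets have at most $p$. Since $A_S'\in[1/4,3/4]$ for a $K$-set, both $p$ and $1-p$ exceed a universal positive constant.

**The alternatives.** Fix $k$ and let $F=[(k-0.6)/M,\,(k-0.4)/M]$. On $F$ every $\lambda_j$ is constant. Thus $A_S$ is affine on $F$, with slope $\theta(|S|,|S\cap S^k|)$, where
$$\theta(a,b)=\frac a{2K}+\frac b{4KM}.$$
Let $\mathcal P$ be the set of integer pairs $0\le b\le a\le K$ other than $(K,K)$. It has $\nu=K(K+3)/2$ elements. For each of them, $\theta(K,K)-\theta(a,b)\ge1/(4KM)$.

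Fix a smooth probability density $w_0$ supported in $(0.4,0.6)$, and put $w(z)=w_0(Mz-k+1)$. For $\zeta>0$ define
$$u=-\zeta\prod_{(a,b)\in\mathcal P}\Big(\frac d{dz}-\theta(a,b)\Big)w.$$
This function is supported in $F$. Integration by parts gives, for every real $\theta$,
$$\int ue^{-\theta z}dz=-\zeta\prod_{(a,b)\in\mathcal P}\big(\theta-\theta(a,b)\big)\int we^{-\theta z}dz.$$
Since $(0,0)\in\mathcal P$, we have $\int u=0$. We also have $\int ue^{-A_S}=0$ for every feasible $S\ne S^k$. For $S^k$,
$$\varepsilon:=-\int ue^{-A_{S^k}}dz\ge\frac{\zeta}{eM(4KM)^{\nu}}.$$

The norm $\|u\|_\infty$ is at most $\zeta M^\nu$ times a constant depending only on $K$, and $\varepsilon$ is linear in $\zeta$. So there is $c_K>0$ such that, for each $k$, any prescribed $\varepsilon\in(0,c_KM^{-2\nu-1}]$ can be attained with $\|u\|_\infty\le1/8$.

Alternative $k$ replaces $p_0$ by $p_0+u$. It raises the revenue of $S^k$ to $p+\varepsilon$ and changes no other revenue. The hazard rate of $Z_0$ is at least $3/8\ge3/(4K)$ in every instance, so dominance holds by (6).

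**The clocks.** In each instance, let $y_S(z)$ be the probability of a purchase with winning time at most $z$. Its derivative is
$$y_S'(z)=\mathbb P(Z_0>z)\,e^{-A_S(z)}A_S'(z)>0.$$
Use the clock $\varphi_S=y_S/y_S(\infty)$. All delays then lie in $(0,1)$, and the delay of a purchase is uniform. Given a purchase with winning time $z$, the product is $j$ with probability
$$\pi_j(z)=\lambda_j(z)/A_S'(z).$$
These shares are the same in all instances and are constant on $F$. A customer's report is either silence or a product together with its delay.

Write $y$ and $\tilde y$ for $y_S$ under the null and under alternative $k$. The survival function of $Z_0$ is unchanged outside $F$, so $y'=\tilde y'$ there.

**Reports under $S\ne S^k$.** Here $y(\infty)=\tilde y(\infty)$, so $y=\tilde y$ outside $F$. The two clocks therefore agree outside $F$ and map $F$ onto the same interval. Since the shares are constant on $F$, the report has exactly the same law in both instances.

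**Reports under $S^k$.** Here $\tilde y=y$ to the left of $F$, and $\tilde y=y+\varepsilon$ to the right of $F$. Put $\beta_j=\pi_j\circ y^{-1}$ and $\tilde\beta_j=\pi_j\circ\tilde y^{-1}$.

By (6), $\ln\pi_j$ is $2\|g''\|_\infty$-Lipschitz, and it is constant on $[1,\infty)$. On $[0,1]$ we have $y'\ge e^{-3/4}/12$. Hence $\ln\beta_j$ is Lipschitz on $[0,p)$ with a universal constant.

For every $v\in[0,p+\varepsilon)$ there is $v'\in[v-\varepsilon,v]\cap[0,p)$ with $\tilde\beta_j(v)=\beta_j(v')$. Take $v'=v$ to the left of $\tilde y(F)$, take $v'=v-\varepsilon$ to its right, and take $v'=\min\{v,y(\max F)\}$ inside it.

A purchase of $j$ with delay $x$ has density $p\,\beta_j(px)$ under the null and $(p+\varepsilon)\tilde\beta_j((p+\varepsilon)x)$ under the alternative. For $v=(p+\varepsilon)x$ we have $|v'-px|\le\varepsilon$, so the ratio of these densities is $1+O(\varepsilon)$. The probabilities of silence, $1-p$ and $1-p-\varepsilon$, also have ratio $1+O(\varepsilon)$. Bounding KL by $\chi^2$, there is a universal $C_1$ such that
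$$\mathrm{kl}_k(S^k)\le C_1\varepsilon^2$$
whenever $\varepsilon$ is below a universal constant.

**Conclusion.** Take $\varepsilon=\sqrt{M/(8C_1T)}$. For a suitable $C_K$, this value is admissible when $T\ge C_KM^{4\nu+3}$, and $4\nu+3=2K(K+3)+3$. The left side of (5) is at most $C_1\varepsilon^2T/M=1/8$. By Lemma C.1, some alternative has regret at least $\varepsilon T/4=c\sqrt{MT}$. $\square$
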